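# Recognizing Helly Hypergraphs with Unbounded Intersection Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypergraph is $(p,q)$-Helly if every family of hyperedges in which any $p$ or fewer members share $q$ vertices has $q$ vertices common to all its members. The known recognition algorithms have $q$ in the exponent. The complexity of recognition when $q$ is part of the input has been open even for $p=2$, a question that goes back to Tuza. We show that the problem is in P for every fixed $p$. For $p=2$, we degrade the hypergraph to a graph that is never stored, and show that a clique-listing algorithm on this graph reaches a verdict in polynomial time. More generally, we decide Voloshin's $(p,q,s)$-Helly property on $n$ vertices and $m$ hyperedges in deterministic time $(n+m)^{O(p+d)}$, where $d=\max\{q-s,0\}$. The algorithm also allows vertex weights written in binary. Under the Exponential Time Hypothesis, the exponent cannot be made sublinear in $p$ or in $d$.

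## 1 Introduction

Many arguments in geometry and combinatorics deduce a global intersection from local ones. Helly's theorem on convex sets is the model, and its abstract form has a large algorithmic literature [DPS09]. A hypergraph is $p$-Helly if every $p$-wise intersecting family of its hyperedges has a common vertex. Berge and Duchet [BD75] showed that this can be tested by looping over $(p+1)$-tuples of vertices, which takes polynomial time for fixed $p$.

The $(p,q)$-Helly property, which originates in work of Voloshin [Vol95] and Tuza [Tuz00], asks for $q$ common vertices in both the hypothesis and the conclusion. The $(p,q,s)$-Helly property asks for $q$ in the hypothesis and $s$ in the conclusion. The known tests loop over $(p+1)$-tuples of $q$-element vertex sets, so their running times contain the factor $n^{(p+1)q}$ [DPS14, DGS23]. Dourado, Grippo and Safe [DGS23, Section 1] record as open, citing [Tuz00], the complexity of recognizing $(2,q)$-Helly hypergraphs when $q$ is part of the input.

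Our algorithm for $p=2$ resembles the degradation mechanism of Huang, Liang, Shi, Song and Zhuang [HLS+25]. To simulate hypergraph algorithms with looped Transformers, they run ordinary graph algorithms on a derived graph whose entries are recomputed from the incidence matrix on demand. They handle the Helly test separately, as a hypergraph-specific loop over three indices. For large $q$ such a loop has exponentially many iterations, while a graph on the hyperedges stays small. We study the question:

> *Can $(p,q)$-Helly hypergraphs be recognized in polynomial time for fixed $p$, however large $q$ is?*

**Our Contribution.** They can. We also determine the order of the exponent for the whole $(p,q,s)$ family. Write $N=n+m$ and $d=\max\{q-s,0\}$.

- We recognize $(2,q)$-Helly hypergraphs by degradation in $O(n^2m^5)$ time and $O(n+m)$ working memory (Theorem 4.2). This settles the open question.
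- We recognize $(p,q,s)$-Helly hypergraphs in deterministic time $N^{O(p+d)}$ (Theorem 4.3). The main new tool is a Berge–Duchet loop with $2p+1$ indices, each ranging over a short list of vertex sets that is computed on demand.
- Under the Exponential Time Hypothesis (ETH), we show that the exponent has the right order in both $p$ and $d$ (Theorem 4.4).

These results concern ordinary algorithms. We use the term degradation and the on-demand graph access from [HLS+25], but none of its theorems.

**Roadmap.** Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 states the main results. Section 5 describes four basic operations, and Section 6 builds the general algorithm from them. Section 7 concludes. Complete proofs are in the appendix.

## 2 Related Work

### 2.1 Recognizing Helly Hypergraphs

Dourado, Protti and Szwarcfiter [DPS14] extended the Berge–Duchet characterization to $(p,q,s)$-Helly hypergraphs. For the $(p,q)$-Helly property their algorithm takes time $O(m(n+pq)n^{(p+1)q})$. For fixed $p$ and $q$, [DGS23] improved this to $O(rn^{(p+1)q}+Mn^{pq})$, where $r$ is the rank and $M$ is the total size of the hyperedges. To our knowledge these are the best previous bounds.

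NP-hardness is known when $p$ is part of the input, and for some other versions with variable parameters [DPS09, DPS14]. For $q=1$ the problem is equivalent to bounding the size of a largest minimal hitting set. There, ETH rules out time $N^{o(p)}$ [ABCS23, DLP22]; see also [Sch26].

### 2.2 Frequent Itemsets and the Intersection Inequality

Regard hyperedges as items and vertices as transactions. The $(p,q)$-Helly property then says that every minimal infrequent itemset, at support threshold $q$, has at most $p$ items.

Boros, Gurvich, Khachiyan and Makino [BGKM03] bounded the number of maximal frequent itemsets in terms of the number of minimal infrequent ones. Khachiyan, Boros, Elbassioni, Gurvich and Makino [KBE+07] proved a weighted form, the *intersection inequality*. Our Lemma B.2 is the Boolean case of their inequality, and Theorem 4.2 rests on it. We are not aware of an earlier application to Helly recognition. Theorem 4.3 needs a stronger and constructive statement, Lemma B.1.

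### 2.3 Enumeration and Reweighting

Maximal cliques can be listed with polynomial delay [TIAS77, LLR80]. Schirneck [Sch26] uses such a listing, stopped early, to test conformality, which is dual to the $(2,1)$-Helly property. Maximal independent sets of hypergraphs of bounded rank can be listed in incremental polynomial time [EG95]. Building on [KKW26], Mary [Mar26] showed under ETH that the exponent of the number of solutions cannot be sublinear in the rank.

Our outer loop follows the dualize-and-advance pattern of [GKM+03]. Our inner loop uses the standard potential argument of the multiplicative weights method [AHK12].

## 3 Preliminaries

Section 3.1 fixes notation, Section 3.2 defines the Helly properties, and Section 3.3 introduces two auxiliary notions.

### 3.1 Notation

A hypergraph $H=(V,E,w)$ has $n\ge1$ vertices, a family $E$ of $m\ge1$ subsets of $V$, and positive integer vertex weights $w$. We put $N=n+m$ and $w(S)=\sum_{v\in S}w(v)$. The usual unweighted setting is $w\equiv1$.

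Subfamilies of $E$ are nonempty unless we say otherwise. The *core* of a subfamily $F$ is $\operatorname{core}(F)=\bigcap_{e\in F}e$.

We write $R+u$ for $R\cup\{u\}$. For a measure $\mu$ on subsets of $V$, we write $\mu[R]$ for the total mass of the sets that contain $R$.

Running times count arithmetic operations and comparisons. All numbers that occur have bit length polynomial in the input length.

### 3.2 Helly Properties

Let $p,q,s$ be positive integers. We may assume $p\le m$.

**Definition 3.1 (Clique).** A subfamily $F\subseteq E$ is *$(p,q)$-intersecting*, or a *clique*, if every subfamily of $F$ with at most $p$ members has a core of weight at least $q$.

Every subfamily of a clique is a clique.

**Definition 3.2 (Helly property and slack).** The hypergraph $H$ is *$(p,q,s)$-Helly* if every clique has a core of weight at least $s$. It is *$(p,q)$-Helly* if it is $(p,q,q)$-Helly. The *slack* is $d=\max\{q-s,0\}$.

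### 3.3 Small Cores and Covers

**Definition 3.3 (Small cores).** Let
$$\mathcal T=\{\operatorname{core}(F): F\subseteq E,\ 1\le |F|\le p,\ w(\operatorname{core}(F))<q\}.$$
Note that $|\mathcal T|\le m^p$.

**Definition 3.4 (Cover).** A list $L$ of vertex sets *covers* a subfamily $F$ if $S\subseteq\operatorname{core}(F)$ for some $S\in L$.

If $F$ is uncovered, then so is every subfamily of $E$ that contains $F$.

**Fact 3.5.** *If $C$ and $C'$ are distinct maximal cliques, then $\operatorname{core}(C)\cap\operatorname{core}(C')\subseteq T$ for some $T\in\mathcal T$.*

*Proof.* The union $C\cup C'$ is not a clique. So it has a subfamily with at most $p$ members whose core $T$ lies in $\mathcal T$, and $T\supseteq\operatorname{core}(C\cup C')$. ∎

## 4 Main Results

Section 4.1 treats $p=2$ by degradation, and Section 4.2 treats all parameters. Section 4.3 gives the lower bounds. Section 4.4 explains why the general algorithm needs more than clique listing.

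### 4.1 Degradation

**Definition 4.1 (Degraded graph).** The graph $G_q$ has one node for each hyperedge of weight at least $q$. Two nodes $e,f$ are adjacent if $w(e\cap f)\ge q$.

An adjacency query reads two columns of the incidence matrix, so $G_q$ need not be stored. We list its maximal cliques and stop at the first one whose core has weight less than $q$. The graph may have exponentially many maximal cliques, but at most $nm^2$ of them can pass this test.

**Theorem 4.2 (Degradation, informal version of Theorem D.1).** *Given $H$ and $q$, one can decide whether $H$ is $(2,q)$-Helly in $O(n^2m^5)$ time and $O(n+m)$ working memory.*

### 4.2 General Helly Properties

For general parameters we keep a list $L$ of vertex sets of weight at least $s$. Every clique covered by $L$ satisfies the Helly condition, so we search only for uncovered cliques.

---
**Algorithm 1** Recognition of $(p,q,s)$-Helly hypergraphs

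1. Compute $\mathcal T$. If $\mathcal T=\emptyset$, accept if $w(\operatorname{core}(E))\ge s$ and reject otherwise.
2. Set $L\gets\emptyset$.
3. Search for a clique that $L$ does not cover (Lemma 6.1). If there is none, accept.
4. Extend this clique to a maximal clique $C$. If $w(\operatorname{core}(C))<s$, reject.
5. Add to $L$ an inclusion-minimal set $S\subseteq\operatorname{core}(C)$ with $w(S)\ge s$. Go to Step 3.
---

**Theorem 4.3 (Recognition, informal version of Theorem D.2).** *Algorithm 1 decides whether $H$ is $(p,q,s)$-Helly in deterministic time $N^{O(p+d)}$. In particular, $(p,q)$-Helly hypergraphs are recognized in time $N^{O(p)}$, uniformly in $q$.*

### 4.3 Lower Bounds

**Theorem 4.4 (Lower bounds, informal version of Theorem D.3).** *Assume ETH. For each fixed $d\ge0$, recognition cannot be done in time $N^{o(p)}$. For each fixed $p\ge2$, it cannot be done in time $N^{o(d)}$.*

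Thus the exponent is governed by $p$ and by the gap between $q$ and $s$. The first statement was already known for $d=0$ [ABCS23, DLP22].

### 4.4 Further Discussion

When $s\ge q$, one can extend Section 4.1 to each fixed $p$ by replacing clique listing with the algorithm of [EG95]. That algorithm spends $i^{O(p)}N^{O(p)}$ time on its $i$-th output, and the available bound on $i$ is $nm^p+1$. This gives time $N^{O(p^2)}$. By [Mar26], under ETH no general-purpose replacement has an exponent $o(p)$ in $i$. Theorem 4.3 obtains $N^{O(p)}$ by using the weight threshold inside the search.

When $s<q$, listing maximal cliques fails altogether. Take any unweighted hypergraph and $q\ge2$, and add the same $q-1$ new vertices to every hyperedge. The result is $(2,q,q-1)$-Helly. Its cliques are the pairwise intersecting families of the original hypergraph, and exponentially many of these can be maximal.

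Finally, let $h$ be the least $p$ for which $H$ is $(p,q)$-Helly. Running Algorithm 1 for $p=1,2,\dots$ computes $h$ in time $N^{O(h)}$. In the language of Section 2.2, this finds the size of a largest minimal infrequent itemset at any support threshold.

## 5 Key Operations

The algorithms rely on four operations on families of vertex sets.

**Separation.** Let $\nu$ be a distribution on sets of weight at least $t$, and let $\mu$ be a distribution on sets of weight less than $t$. For any $\varepsilon\in(0,1)$, we find a set $R$ with $\mu[R]\le\varepsilon$ and $\nu[R]\ge\varepsilon/n$. We grow $R$ by vertices that are more likely under $\nu$ than under $\mu$, conditioned on containing $R$. Neither the guarantee nor the running time depends on $t$. See Lemma B.1.

**Counting.** Suppose that the intersection of any two sets in a family of heavy sets lies inside one of $b\ge1$ light sets. Then there are at most $nb$ heavy sets. This inequality of [KBE+07] follows from separation with $\varepsilon$ just below $1/b$. See Lemma B.2.

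**Menu.** Given a family $\mathcal U$ of sets of weight at least $q$ and a distribution $\mu$ on $\mathcal T$, we compute a *menu* of at most $4mn^2$ sets. Every member of $\mathcal U$ contains a menu set, and every menu set $R$ has $\mu[R]\le1/(4m)$. The bound on the menu size does not depend on $p$, $q$ or $|\mathcal U|$. See Lemma B.3.

**Reweighting.** We choose sets $R_1,\dots,R_{2p+1}$ one after another. Each comes from a fresh menu, computed after increasing the mass of the small cores that contain earlier choices. In the end no small core contains more than $p$ of the chosen sets. As a result, the hyperedges that contain all but at most one of them form a clique. See Lemma B.4.

## 6 Recognition

Section 6.1 implements Step 3 of Algorithm 1, and Section 6.2 bounds how often that step runs.

### 6.1 Finding an Uncovered Clique

Let $F$ be a minimal uncovered clique. If $F$ is small, exhaustive search finds it. Otherwise, each $e\in F$ has a set $S_e\in L$ that lies in every member of $F$ except $e$.

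Guessing $\Theta(p)$ of these sets would cost $|L|^{\Theta(p)}$, which is too much. If some $S_e$ lies almost entirely inside $e$, we guess that one set and $p+2d$ further vertices. If not, unions of two such sets have weight at least $q$, and we replace these unions by menu sets.

**Lemma 6.1 (Uncovered clique, informal version of Lemma C.1).** *Step 3 can be carried out in time $N^{O(p+d)}(|L|+1)^2$.*

### 6.2 Number of Rounds

Different members of $L$ come from different maximal cliques. By Fact 3.5 their intersections lie in small cores, which lets us apply the counting operation.

**Lemma 6.2 (List size, informal version of Lemma C.2).** *Throughout Algorithm 1, $|L|\le n(n+1)^dm^p$.*

## 7 Conclusion

We showed that $(p,q)$-Helly hypergraphs can be recognized in polynomial time for every fixed $p$, with $q$ part of the input. For the $(p,q,s)$-Helly property, our exponent is linear in $p$ and in the slack $d$, and under ETH neither dependence can be made sublinear. We have not optimized the constants in the exponents. The best polynomial bound for $p=2$ remains to be found.

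---

# Appendix

**Roadmap.** Section A states two known tools. Section B proves the lemmas behind Section 5, and Section C proves those of Section 6. Section D proves the main results.

## A Tools From Previous Work

We include a proof of the first tool because we need it for a graph that is not stored.

**Lemma A.1 (Clique listing, implicit in [TIAS77, LLR80]).** *The maximal cliques of a graph on $r\ge1$ nodes can be listed without repetition using $O(r)$ words of memory. The listing uses $O(r^3)$ steps and adjacency queries before the first output, between consecutive outputs, and after the last output.*

*Proof.* Let the nodes be $g_1,\dots,g_r$. We form a tree on the pairs $(j,C)$, where $C$ is a maximal clique of the graph induced on $g_1,\dots,g_j$. The root is $(0,\emptyset)$. The parent of $(j+1,C')$ is $(j,C')$ if $g_{j+1}\notin C'$. Otherwise it is $(j,C)$, where $C$ is obtained by extending $C'\setminus\{g_{j+1}\}$ greedily in the order $g_1,\dots,g_j$.

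By maximality, the only possible children of $(j,C)$ are $(j+1,C)$ and $(j+1,C^*)$, where $C^*$ consists of $g_{j+1}$ and its neighbors in $C$. For $j<r$ at least one is a child: the second if $g_{j+1}$ is adjacent to all of $C$, and the first otherwise. So the leaves are exactly the pairs $(r,C)$ with $C$ a maximal clique of the whole graph.

Computing a parent or testing a possible child takes $O(r^2)$ steps and queries. The two possible children differ in whether they contain $g_{j+1}$, so a depth-first traversal needs no stack. It makes at most $2r$ moves before reaching the next leaf or finishing. ∎

**Lemma A.2 ([CHKX06]).** *Assume ETH. There is no algorithm that decides whether a graph on $a$ nodes has a complete subgraph on $k$ nodes in time $f(k)a^{o(k)}$, for any computable function $f$.*

## B Missing Proofs in Key Operations

We treat separation, counting, menus and reweighting in that order.

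### B.1 Separation

**Lemma B.1 (Separation).** *Assume the following.*

- *The number $t$ is real, and $\varepsilon\in(0,1)$ is rational.*
- *$\nu$ is a probability distribution on a family $\mathcal S$ of vertex sets of weight at least $t$.*
- *$\mu$ is a probability distribution on a family $\mathcal Y$ of vertex sets of weight less than $t$.*

*Then Algorithm 2 finds, in time $O(n^2(|\mathcal S|+|\mathcal Y|))$, a set $R\subseteq V$ with*
$$\mu[R]\le\varepsilon\qquad\text{and}\qquad\nu[R]\ge\varepsilon/n.$$

---
**Algorithm 2** Separation

1. Set $R\gets\emptyset$ and $\nu'\gets\nu$.
2. While $\mu[R]>\varepsilon$, do one of the following.
   - *Prune.* If some $u\notin R$ has $0<\nu'[R+u]<\varepsilon/n$, choose one such $u$. Set to zero the $\nu'$-mass of every set that contains $R+u$, without renormalizing.
   - *Extend.* Otherwise, choose $u\notin R$ with $\dfrac{\nu'[R+u]}{\nu'[R]}>\dfrac{\mu[R+u]}{\mu[R]}$, and set $R\gets R+u$.
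3. Return $R$.
---

*Proof.* **Number of iterations.** After a pruning step with $u$, we have $\nu'[R+u]=0$. This remains true, because $R$ only grows and $\nu'$ only decreases. Both kinds of step require $\nu'[R+u]>0$, so $u$ is never chosen again. After an extension step with $u$, the vertex lies in $R$ and is also never chosen again. Hence there are at most $n$ iterations. Each takes one scan of $\mathcal S$ and $\mathcal Y$, at cost $O(n(|\mathcal S|+|\mathcal Y|))$.

**The mass $\nu'[R]$ stays positive.** While $\mu[R]>\varepsilon$, consider the ratio $\rho=\nu'[R]/\mu[R]$. Initially $\rho=1$. An extension step increases $\rho$. A pruning step decreases $\nu'[R]$ by less than $\varepsilon/n$, so it decreases $\rho$ by less than $1/n$. There are at most $n$ pruning steps. Therefore $\rho>0$, and hence $\nu'[R]>0$, at the start of every iteration.

**An extension step is always possible.** Condition both $\nu'$ and $\mu$ on containing $R$, and compare the expected weights of a random set:
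$$\sum_{u\in V}w(u)\frac{\nu'[R+u]}{\nu'[R]}\ \ge\ t\ >\ \sum_{u\in V}w(u)\frac{\mu[R+u]}{\mu[R]}.$$
The terms with $u\in R$ are equal on the two sides. Since the weights are positive, some $u\notin R$ satisfies the required strict inequality.

**The output.** The loop is entered because $\mu[\emptyset]=1>\varepsilon$. Pruning does not change $\mu[R]$, so the last iteration is an extension, say from $R_0$ to $R=R_0+u$. The choice of $u$ gives $\nu'[R_0+u]>0$. No pruning step was available at that moment, so $\nu'[R_0+u]\ge\varepsilon/n$. Thus $\nu[R]\ge\nu'[R]\ge\varepsilon/n$. Finally, $\mu[R]\le\varepsilon$ because the loop has ended. ∎

### B.2 Counting

The next lemma is known. We derive it from Lemma B.1 to keep the paper self-contained.

**Lemma B.2 (Counting, Boolean case of the intersection inequality in [KBE+07]).** *Assume the following.*

- *$\mathcal S$ is a family of distinct vertex sets of weight at least $t$.*
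- *$\mathcal Y$ is a nonempty family of vertex sets of weight less than $t$.*
- *The intersection of any two distinct members of $\mathcal S$ is contained in a member of $\mathcal Y$.*

*Then $|\mathcal S|\le n|\mathcal Y|$.*

*Proof.* We may assume $\mathcal S\ne\emptyset$. Apply Lemma B.1 with the uniform distributions and a rational $\varepsilon\in(0,1/|\mathcal Y|)$. Since $\mu[R]\le\varepsilon$, no member of $\mathcal Y$ contains $R$. By the third assumption, at most one member of $\mathcal S$ contains $R$. So $1/|\mathcal S|\ge\nu[R]\ge\varepsilon/n$. Now let $\varepsilon$ tend to $1/|\mathcal Y|$. ∎

### B.3 Menu

**Lemma B.3 (Menu).** *Assume the following.*

- *$\mathcal U$ is a nonempty family of distinct vertex sets of weight at least $q$.*
- *$\mu$ is a probability distribution on $\mathcal T$.*

*Then in time $O(mn^4(|\mathcal U|+|\mathcal T|))$ one can compute a family $\mathcal M$ of at most $4mn^2$ vertex sets with these properties.*

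- ***Part 1.** Every $U\in\mathcal U$ contains a member of $\mathcal M$.*
- ***Part 2.** Every $R\in\mathcal M$ has $\mu[R]\le1/(4m)$.*

*Proof.* Start with $\mathcal M=\emptyset$. Call $U\in\mathcal U$ *pending* if it contains no member of $\mathcal M$. While pending sets exist, apply Lemma B.1 with $t=q$, $\varepsilon=1/(4m)$, and $\nu$ uniform on the pending sets. Add the resulting set $R$ to $\mathcal M$. Part 2 holds by construction.

Each round removes at least a $1/(4mn)$ fraction of the pending sets. Since $|\mathcal U|\le2^n$, the number still pending after $4mn^2$ rounds is at most
$$2^n\Big(1-\frac1{4mn}\Big)^{4mn^2}\le2^n\exp(-n)<1.$$
This gives Part 1, the size bound and the time bound. ∎

### B.4 Reweighting

For vertex sets $R_1,\dots,R_k$, define the possibly empty family
$$E(R_1,\dots,R_k)=\{f\in E: R_i\subseteq f\text{ for all but at most one index }i\}.$$

**Lemma B.4 (Reweighting).** *Assume the following.*

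- *$\mathcal T\ne\emptyset$ and $k=2p+1$.*
- *$\mathcal U$ is a nonempty family of distinct vertex sets of weight at least $q$.*

*Then in time $N^{O(p)}|\mathcal U|$ one can compute a collection $\mathcal P$ of at most $(4mn^2)^k$ tuples $(R_1,\dots,R_k)$ of vertex sets with these properties.*

- ***Part 1.** For all $U_1,\dots,U_k\in\mathcal U$, some tuple in $\mathcal P$ has $R_i\subseteq U_i$ for every $i$.*
- ***Part 2.** For every tuple in $\mathcal P$, the family $E(R_1,\dots,R_k)$ is empty or a clique.*

*Proof.* We build a tree of depth $k$ whose nodes at depth $j$ are tuples $(R_1,\dots,R_j)$. The root is the empty tuple. At a node of depth $j$, define for each $T\in\mathcal T$
$$c(T)=|\{i\le j:R_i\subseteq T\}|,\qquad \Lambda=\sum_{T'\in\mathcal T}(4m)^{c(T')},\qquad \mu(T)=\frac{(4m)^{c(T)}}{\Lambda}.$$
If $j<k$, compute a menu $\mathcal M$ for $\mathcal U$ and $\mu$ by Lemma B.3. The children of the node are the tuples $(R_1,\dots,R_j,R)$ with $R\in\mathcal M$. Let $\mathcal P$ be the set of nodes at depth $k$. The bounds on size and time follow from Lemma B.3 and $|\mathcal T|\le m^p$.

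**Proof of Part 1.** Descend from the root. At depth $i-1$, choose a menu set contained in $U_i$, which exists by Part 1 of Lemma B.3.

**Proof of Part 2.** Passing to the child given by $R$ multiplies $\Lambda$ by
$$1+(4m-1)\mu[R]\le2.$$
At the root, $\Lambda=|\mathcal T|\le m^p$. So at depth $k$,
$$\Lambda\le2^{2p+1}m^p<(4m)^{p+1}.$$
Hence $c(T)\le p$ for every $T\in\mathcal T$.

Now let $F$ be a subfamily of $E(R_1,\dots,R_k)$ with at most $p$ members. Each member fails to contain $R_i$ for at most one index $i$. So $\operatorname{core}(F)$ contains $R_i$ for at least $k-p=p+1$ indices. Therefore $\operatorname{core}(F)\notin\mathcal T$, which means $w(\operatorname{core}(F))\ge q$. ∎

## C Missing Proofs in Recognition

**Lemma C.1 (Uncovered clique, formal version of Lemma 6.1).** *Assume the following.*

- *$\mathcal T\neq\emptyset$.*
- *$L$ is a possibly empty list of vertex sets of weight at least $s$.*

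*Then in time $N^{O(p+d)}(|L|+1)^2$ one can find a clique that $L$ does not cover, or correctly report that none exists.*

*Proof.* We generate three types of candidate families.

- **Type I.** All subfamilies of $E$ with at most $4p+2d+1$ members.
- **Type II.** For each $S\in L$, each $e\in E$, and each $Y\subseteq V$ with $|Y|=p+2d$, the family
$$\{f\in E: S\cap e\subseteq f\text{ and }|Y\setminus f|\le1\}.$$
- **Type III.** Let $\mathcal U=\{S\cup S':S,S'\in L,\ w(S\cup S')\ge q\}$, with duplicates removed. If $\mathcal U\ne\emptyset$, compute $\mathcal P$ by Lemma B.4, and take $E(R_1,\dots,R_{2p+1})$ for each tuple in $\mathcal P$.

We return any nonempty candidate that is a clique and is uncovered. If there is no such candidate, we report that $L$ covers every clique.

**Running time.** The number of candidates is at most
$$m^{4p+2d+1}+|L|\,m\,n^{p+2d}+(4mn^2)^{2p+1}.$$
Each is tested in time $N^{O(p)}+O(n|L|)$. Computing $\mathcal U$ and $\mathcal P$ takes time $N^{O(p)}|L|^2$. The stated bound follows.

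**Correctness.** A returned family has been checked directly. So suppose that an uncovered clique exists, and let $F$ be an inclusion-minimal one. It suffices to exhibit a candidate that is a clique and contains $F$, since such a candidate is also uncovered.

If $|F|\le4p+2d+1$, then $F$ is a candidate of Type I. Assume now that $|F|\ge4p+2d+2$.

For each $e\in F$, the clique $F\setminus\{e\}$ is covered, by minimality. Choose $S_e\in L$ inside its core. Since $F$ is uncovered,
$$S_e\subseteq f\quad\text{for all }f\in F\setminus\{e\},\qquad\text{and}\qquad S_e\not\subseteq e.\tag{1}$$
Choose $v_e\in S_e\setminus e$. By (1), $e$ is the only member of $F$ that misses $v_e$. So the vertices $v_e$ are distinct and lie outside $\operatorname{core}(F)$.

*Case 1: $w(S_e\setminus e)<d$ for some $e\in F$.* Then $d\ge1$, so $s=q-d$. Put $K=S_e\cap e$. By (1), $K\subseteq\operatorname{core}(F)$. Moreover,
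$$w(K)>s-d=q-2d.$$
Let $Y$ consist of any $p+2d$ of the vertices $v_f$ with $f\in F$. Then $Y\cap K=\emptyset$.

Every member of $F$ contains $K$ and misses at most one vertex of $Y$. So $F$ is contained in the Type II candidate for $(S_e,e,Y)$. Any $p$ or fewer members of that candidate share $K$ and at least $2d$ vertices of $Y$. Every vertex has weight at least $1$, so their core has weight at least $w(K)+2d>q$. Thus the candidate is a clique.

*Case 2: $w(S_e\setminus e)\ge d$ for all $e\in F$.* Choose $4p+2$ distinct members $e_1,e_1',\dots,e_{2p+1},e_{2p+1}'$ of $F$, and put $U_i=S_{e_i}\cup S_{e_i'}$. By (1), $S_{e_i'}\subseteq e_i$. Hence
$$w(U_i)\ge w(S_{e_i'})+w(S_{e_i}\setminus e_i)\ge s+d\ge q,$$
and so $U_i\in\mathcal U$.

By Part 1 of Lemma B.4, some tuple in $\mathcal P$ has $R_i\subseteq U_i$ for all $i$. By (1), a member $f\in F$ contains $U_i$ unless $f\in\{e_i,e_i'\}$, and this exception occurs for at most one index $i$. So $F\subseteq E(R_1,\dots,R_{2p+1})$. This Type III candidate is a clique by Part 2 of Lemma B.4. ∎

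**Lemma C.2 (List size, formal version of Lemma 6.2).** *On every input, and at every step of Algorithm 1, $|L|\le n(n+1)^dm^p$.*

*Proof.* We may assume $|L|\ge2$. Let $S_1,S_2,\dots$ be the members of $L$ in order of insertion, and let $C_i$ be the maximal clique from which $S_i$ was taken. Define
$$\mathcal Y=\{T\setminus D: T\in\mathcal T,\ D\subseteq V,\ |D|\le d,\ w(T\setminus D)<s\}.$$
Then $|\mathcal Y|\le(n+1)^dm^p$.

Fix $i<j$, and put $I=S_i\cap S_j$. The clique $C_j$ was uncovered when it was found, so $S_i\not\subseteq\operatorname{core}(C_j)$. This has two consequences.

- We have $C_i\ne C_j$. By Fact 3.5, $I\subseteq T$ for some $T\in\mathcal T$.
- We have $S_i\not\subseteq S_j$. So $S_i\ne S_j$, and $I$ is a proper subset of $S_i$. By the minimality of $S_i$, $w(I)<s$.

Delete vertices of $T\setminus I$ from $T$, one at a time, until the remaining weight is less than $s$. This point is reached because $w(I)<s$. It takes at most $d$ deletions, because $w(T)\le q-1\le s-1+d$ and each vertex has weight at least $1$. So $I$ is contained in a member of $\mathcal Y$.

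Lemma B.2 with $t=s$ now gives $|L|\le n|\mathcal Y|\le n(n+1)^dm^p$. ∎

## D Missing Proofs in Main Results

### D.1 Degradation

**Theorem D.1 (Degradation, formal version of Theorem 4.2).** *There is a deterministic algorithm that, given $q$ and read-only access to the incidence matrix and weights of $H$, decides whether $H$ is $(2,q)$-Helly. It uses $O(n^2m^5)$ time and $O(n+m)$ words of working memory, where a word holds an index or a sum of weights.*

*Proof.* For $p=2$, the cliques of Definition 3.1 are exactly the nonempty cliques of $G_q$. If $G_q$ has no nodes, accept. Otherwise, list its maximal cliques by Lemma A.1, answering each adjacency query in time $O(n)$. For each output $C$, compute $w(\operatorname{core}(C))$ in time $O(nm)$, and reject if it is less than $q$. Accept if the listing ends.

Enlarging a family can only shrink its core. So it is enough to test maximal cliques, and the answer is correct.

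Call a maximal clique *good* if its core has weight at least $q$. We claim that there are at most $nm^2$ good cliques. If $\mathcal T=\emptyset$, then $E$ is the only maximal clique. Otherwise, by Fact 3.5, the cores of two distinct good cliques intersect inside a member of $\mathcal T$. That intersection has weight less than $q$, so the two cores are distinct. Lemma B.2 with $t=q$ and $\mathcal Y=\mathcal T$ bounds the number of good cliques by $n|\mathcal T|\le nm^2$.

The algorithm therefore stops after at most $nm^2+1$ outputs, each costing $O(nm^3)$ time. The memory bound follows from Lemma A.1. ∎

### D.2 General Helly Properties

**Theorem D.2 (Recognition, formal version of Theorem 4.3).** *Given $H=(V,E,w)$ and positive integers $p,q,s$, Algorithm 1 decides whether $H$ is $(p,q,s)$-Helly. It is deterministic and runs in time $N^{O(p+d)}$, where $d=\max\{q-s,0\}$ and the implied constant is absolute. When it rejects, it has found a $(p,q)$-intersecting subfamily whose core has weight less than $s$.*

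*Proof.* If $\mathcal T=\emptyset$, then $E$ is a clique, and its core is contained in every other core. So Step 1 is correct. A rejection in Step 4 exhibits a violating clique. On acceptance in Step 3, Lemma C.1 shows that the core of every clique contains a member of $L$. Every clique then has a core of weight at least $s$.

By Lemma C.2, Step 3 runs at most $n(n+1)^dm^p+1$ times. By Lemmas C.1 and C.2, each run takes time $N^{O(p+d)}$.

In Step 4, we scan $E$ once and add each hyperedge whose addition leaves a clique. Subfamilies of cliques are cliques, so the result is maximal. This takes time $N^{O(p)}$, as does Step 1. In Step 5, we scan $\operatorname{core}(C)$ once and delete each vertex whose deletion leaves weight at least $s$. The weights are positive, so the result is inclusion-minimal. The total time is $N^{O(p+d)}$. ∎

### D.3 Lower Bounds

**Theorem D.3 (Lower bounds, formal version of Theorem 4.4).** *Assume ETH, and let $f$ be any computable function. Consider the problem of deciding whether an unweighted hypergraph is $(p,q,q-d)$-Helly, with $q$ part of the input.*

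- ***Part 1.** For each fixed $d\ge0$, the problem has no algorithm with running time $f(p)N^{o(p)}$.*
- ***Part 2.** For each fixed $p\ge2$, the problem has no algorithm with running time $f(d)N^{o(d)}$.*

*Proof.* Let $G$ be a graph with node set $W$, and let $k\le a=|W|$. In both parts we build a hypergraph with one hyperedge $e_x$ for each $x\in W$. For nonempty $X\subseteq W$, write $F_X=\{e_x:x\in X\}$. Call $X$ *complete* if it induces a complete subgraph of $G$.

**Proof of Part 1.** Assume $k\ge3$, and put $p=k-1$ and $\Delta=a^2+d$. For $x\in W$, let $D_x$ consist of the edges of $G$ at $x$, together with enough new elements private to $x$ to make $|D_x|=\Delta$. Define
$$V=\bigcup_{x\in W}D_x,\qquad e_x=V\setminus D_x,\qquad t=\Delta p-\binom p2,\qquad q=|V|-t.$$
Let $\iota(X)$ be the number of edges of $G$ inside $X$. Then $|\operatorname{core}(F_X)|=|V|-\ell(X)$, where
$$\ell(X)=\Big|\bigcup_{x\in X}D_x\Big|=\Delta|X|-\iota(X).$$
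There are three cases.

- If $|X|<p$, then $\ell(X)\le\Delta(p-1)\le t$.
- If $|X|=p$, then $\ell(X)\le t$ if and only if $X$ is complete.
- If $|X|>p$, then by monotonicity $\ell(X)\ge\Delta(p+1)-\binom{p+1}2=t+\Delta-p>t+d$.

The last case with $X=W$ shows that $q-d\ge1$.

A $(p,q)$-intersecting family with at most $p$ members has a core of size at least $q$. For $|X|>p$, the core of $F_X$ has size less than $q-d$. Since $p\ge2$, such a family $F_X$ is $(p,q)$-intersecting if and only if $X$ is complete. So the hypergraph fails to be $(p,q,q-d)$-Helly exactly when $G$ has a complete subgraph on $p+1=k$ nodes. Since $N=O(a^3)$ for fixed $d$, Lemma A.2 gives the claim.

**Proof of Part 2.** Assume $k>p$. Introduce a new vertex $z_Q$ for each complete set $Q\subseteq W$ of size $p$. Let $V$ consist of $W$ and these new vertices, and define
$$e_x=(W\setminus\{x\})\cup\{z_Q:x\in Q\},\qquad q=a-p+1,\qquad d=k-p.$$
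Then $q-d=a-k+1\ge1$. Again there are three cases.

- If $|X|<p$, then $|\operatorname{core}(F_X)|\ge a-|X|\ge q$.
- If $|X|=p$, then $|\operatorname{core}(F_X)|$ equals $q$ when $X$ is complete, and $q-1$ otherwise.
- If $|X|>p$, then $|\operatorname{core}(F_X)|=a-|X|$.

A violating family must have more than $p$ members. For $|X|>p$, the family $F_X$ is $(p,q)$-intersecting if and only if $X$ is complete. Its core has size less than $q-d$ if and only if $|X|\ge k$. So the hypergraph fails to be $(p,q,q-d)$-Helly exactly when $G$ has a complete subgraph on $k=d+p$ nodes. For fixed $p$, the construction takes polynomial time and $N=O(a^p)$. Lemma A.2 completes the proof. ∎
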